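# Exactly Coherent Forecasting from Few Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasts for a hierarchy of time series should add up, and in a large hierarchy each forecast should be computable from a small part of the data. We determine how many series a forecast has to read for these two goals to be compatible with accuracy. We construct a sparse random linear layer that makes arbitrary per-series forecasts exactly coherent and whose mean is weighted least squares reconciliation. For relative error $\varepsilon$ on a hierarchy of depth $D$ with $N$ nodes, each node reads $O(\min\{D,\log N\}^2/\varepsilon)$ series, whatever the fan-outs and weights. A mixture of such layers preserves the base accuracy, up to this error, at every node simultaneously. We prove that the quadratic dependence on $D$ and on $\log N$ is optimal, even among nonlinear forecasters that know the data distribution. For every individual hierarchy and read budget, we determine the optimal error up to a factor $O((\log\log N)^2)$.

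## 1 Introduction

Sales, energy loads and visitor counts are often recorded along a tree in which each parent series is the sum of its children. Forecasts with the same property are called *coherent*. Coherence ties all the series together. Scalable forecasting models instead treat one series at a time, so that they can be trained and served in mini-batches.

Paria et al. (2021) made this conflict explicit. They asked for a model that is trained in one stage, captures coherence, and has batch sizes that do not grow with the hierarchy. Their model, HiReD, forecasts each series from its own history and a few representative series shared by all nodes. It makes two concessions: it is linear in a series' own history, and it is only approximately coherent. Projection methods avoid both concessions, but every forecast then depends on the whole hierarchy.

**Problem Statement:** Each series has its own forecast, produced by an arbitrary model. How many series must each node read in order to output exactly coherent forecasts that are almost as accurate, at every level of the hierarchy?

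We answer this question for squared loss. The results are as follows.

1. **A sparse reconciliation layer (Theorem 1).** With $q$ reads per node, weighted least squares (WLS) reconciliation can be simulated with exact coherence, no bias, and relative variance $O(\tau^2/q)$. Here $\tau\le\min\{D,\lceil\log_2(N/q)\rceil\}$ is a combinatorial parameter of the tree. The layer meets all three requirements of Paria et al. for any base architecture.
2. **No trade-off between levels (Theorem 2).** The same budget preserves the base accuracy at every node at once, up to the same relative error. This addresses the multi-objective question raised in their conclusion.
3. **Matching lower bounds (Theorem 3).** The optimal error is $\Theta(\min\{1,D^2/q\})$ over hierarchies of depth $D$. Over hierarchies with $n\ge 2q$ leaves it is $\Theta(\min\{1,\log^2(n/q)/q\})$.
4. **Shared series are not enough (Proposition 4).** An exactly coherent model that reads only its own series and a shared set can need $\Omega(n)$ shared series.

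## 2 Related Work on Scalable Coherent Forecasting

Reconciliation by projection is developed in Hyndman et al. (2011, 2016) and Wickramasuriya et al. (2019). An orthogonal projection cannot increase the corresponding total squared error (van Erven and Cugliari, 2015). Rangapuram et al. (2021) use a projection as a network layer. Sprangers et al. (2024), Wang et al. (2026) and Moretti et al. (2026) reduce the cost of processing a whole hierarchy. Das et al. (2022) obtain exact coherence top-down, with batches that contain a parent and all of its children. Ben Taieb and Koo (2019) encourage sparse reconciliation through a penalty. We know of no earlier accuracy guarantee for arbitrary base forecasts with a number of reads independent of the fan-out, and of no earlier lower bound on reads.

Our access model is in the spirit of local reconstruction (Saks and Seshadhri, 2010) and local computation algorithms (Rubinfeld et al., 2011). The upper bound uses ideas from unbalanced Haar bases (Girardi and Sweldens, 1997), nested dissection (George, 1973) and Maurey's sampling method (Pisier, 1981). Lemma 5 is related to the sparsification of product demand graphs (Kyng et al., 2016), but it needs unbiasedness and a bound on every row. The lower bound uses score functions as in the Cramér–Rao inequality, and the classical device of characteristic functions with compact support (Feller, 1971, §XV.2). It also uses a lemma on treedepth by Czerwiński et al. (2019).

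## 3 Problem Setting

The hierarchy is a rooted tree $T$ with $N$ nodes, $n\ge2$ leaves and depth $D$. Every internal node has at least two children, so $N<2n$. Let $\mathcal L(v)$ be the set of leaves in the subtree of $v$. The coherent subspace is
$$\mathcal C=\Big\{z\in\mathbb R^N:\ z_v=\sum_{c\text{ child of }v}z_c\ \text{ for every internal }v\Big\}.$$
For positive weights $w$, let $\|z\|_w^2=\sum_v w_vz_v^2$. WLS reconciliation is the projection $P$ onto $\mathcal C$ that is orthogonal in this norm. Using means in place of sums only changes the weights.

An *instance* is a joint distribution of coherent histories $x_v\in\mathbb R^H$, coherent square-integrable targets $y_v\in\mathbb R$, and global covariates $X$. Longer horizons are handled one step at a time.

**Local Forecasters.** A forecaster may use a random seed that is shared by all nodes and independent of the data. It is *$q$-local* if, for each seed and node $v$, the forecast $f_v$ is a square-integrable function of $X$ and $(x_u)_{u\in S_v}$, for some set $S_v$ of at most $q$ nodes. The set may contain any leaves or aggregates. It may depend on the seed and the instance, but not on the observed data. The forecaster is *coherent* if $f\in\mathcal C$ for every seed and input. Its risk at $v$ is $\mathrm{Risk}_v(f)=\mathbb E(f_v-y_v)^2$, averaged over data and seed.

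Without coherence, the best forecast from a node's own history is $g^*_v=\mathbb E[y_v\mid x_v,X]$. Let $\Gamma(T,q)$ be the infimum of all $\varepsilon$ such that every instance has a coherent $q$-local forecaster with
$$\mathrm{Risk}_v(f)\le \mathrm{Risk}_v(g^*)+\varepsilon\operatorname{Var}(g^*_v)\qquad\text{for all }v.\tag{1}$$
Thus $\Gamma$ is the fraction of explained variance that may have to be given up. The constant forecast $\mathbb Ey$ shows that $\Gamma\le1$.

**Splitting Number.** Start with $T$ as a single piece. In each round, delete at most one internal node from each piece, and take the remaining connected components as the new pieces. Let $\tau_q$ be the least number of rounds after which all pieces have at most $q$ nodes. One can always delete the top node of a piece, or a centroid, which halves its size. Hence, for $q<N$,
$$1\le\tau_q\le\min\{D,\lceil\log_2(N/q)\rceil\},\qquad \tau_{\lfloor q/2\rfloor}\le\tau_q+1\ \ (q\ge2).\tag{2}$$

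## 4 Sparse Unbiased Reconciliation - SpUR

Let $g_v$ be a base forecast computed from $(x_v,X)$. Let $h$ be a coherent *anchor* of the same kind, such as a constant, a seasonal naive forecast or a shared linear autoregression. The model is
$$f=h+R(g-h),\tag{3}$$
where $R$ is a random matrix with columns in $\mathcal C$ and at most $q$ nonzero entries per row. It is coherent and $(q+1)$-local, and it is $q$-local when $h$ is constant.

We describe $R$ here for a *regular* hierarchy, in which nodes at the same depth have the same fan-out, and for weights that depend only on depth. Appendices A.1 and A.2 treat the general case. Let $\phi_c$ be the vector that places one unit at $c$ and splits it evenly down the subtree of $c$. Put $W_c=\|\phi_c\|_w^2$. The layer has two components.

**Sampled Subtree Estimates:** The least squares coefficient of $\phi_c$ is $m_c=\langle g,\phi_c\rangle_w/W_c$. Draw one node $u$ with probability $w_u\phi_c(u)^2/W_c$ and set $\widehat m_c=g_u/\phi_c(u)$. Then
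$$\mathbb E\widehat m_c=m_c,\qquad W_c\,\mathbb E\widehat m_c^2=\sum_{u:\ \phi_c(u)\ne0}w_ug_u^2.\tag{4}$$

**Zero-Sum Exchange:** WLS subtracts from $m_c$ the average over $c$ and its siblings. We subtract a single term, chosen by a uniform permutation $\pi_v$ of the children of $v$:
$$Rg=\widehat m_{\rm root}\phi_{\rm root}+\sum_{v}\ \sum_{c\text{ child of }v}\big(\widehat m_c-\widehat m_{\pi_v(c)}\big)\phi_c .$$
The coefficients in each family sum to zero, so every draw is coherent. The mean of a draw is $Pg$, and each node reads at most $2D+1$ series. The families are independent, so by (4) the variance is at most $(2D+1)\|g\|_w^2$. Averaging $k$ draws gives $q=(2D+1)k$ reads and relative variance $(2D+1)^2/q$.

**Loss Function:** The matrix $R$ does not depend on the data, so (3) can be trained end to end with any differentiable loss. Moreover, if $f$ and $f'$ use independent draws, then $(f_v-y_v)(f'_v-y_v)$ has mean $((Pg)_v-y_v)^2$ over the draws. The fully projected model therefore has unbiased stochastic gradients that read $O(D)$ series per sampled node.

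## 5 Theoretical Guarantees and Optimality

Throughout, $\tau=\tau_q$ and $C_0=83200$. We have not optimized this constant. All proofs are in Appendix A.

**Theorem 1.** *Let $52\tau\le q<N$. For all positive weights $w$ there is a random matrix $R$, whose law depends only on $(T,w,q)$, such that:*

1. *in every draw, the columns of $R$ lie in $\mathcal C$ and each row has at most $q$ nonzero entries;*
2. *$\mathbb ER=P$;*
3. *$\mathbb E\|Rg-Pg\|_w^2\le (C_0\tau^2/q)\|g\|_w^2$ for every $g\in\mathbb R^N$.*

In (3) we have $f-y=(Pg-y)+(R-P)(g-h)$, and the cross term has mean zero. So on every instance,
$$\mathbb E\|f-y\|_w^2\le \mathbb E\|Pg-y\|_w^2+\frac{C_0\tau^2}{q}\,\mathbb E\|g-h\|_w^2.\tag{5}$$
Since $y\in\mathcal C$, the first term is at most $\mathbb E\|g-y\|_w^2$. A bound on a weighted total could still hide a loss at one level. The next theorem shows that this can be avoided.

**Theorem 2.** *Let $52\tau\le q<N$. For every instance, all square-integrable base forecasts $g$ and every square-integrable coherent anchor $h$, there is a random matrix $R$ with property 1 above such that (3) satisfies*
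$$\mathrm{Risk}_v(f)\le\mathrm{Risk}_v(g)+\frac{C_0\tau^2}{q}\,\mathbb E(g_v-h_v)^2\qquad\text{for every node }v.$$

Here the law of $R$ depends on the second moments of $(g-h,\,y-h)$. For $g=g^*$ we have $\mathbb E(g_v-h_v)^2=\mathrm{Risk}_v(h)-\mathrm{Risk}_v(g^*)$. So $O(D^2/\varepsilon)$ reads close all but an $\varepsilon$ fraction of the gap between a coherent linear model and the best nonlinear per-series model, at every node.

The *caterpillar* is the tree with leaves $1,\dots,n$ whose aggregates are the prefixes $\{1,\dots,i\}$.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for $1\le q\le n/2$.*

*(a) For every hierarchy,*
$$c\min\Big\{1,\frac{\tau^2}{q\log^2(2\tau)}\Big\}\le\Gamma(T,q)\le\min\Big\{1,\frac{C_0\tau^2}{q}\Big\}.$$

*(b) If $T$ is regular, all fan-outs are at least $D^2$, and the last fan-out is at least $2q$, then*
$$\Gamma(T,q)\ge \frac{D^2}{110(q+D^2)}.$$

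*(c) If $T$ is the caterpillar, then $\Gamma(T,q)\ge c\min\{1,\log^2(n/q)/q\}$.*

Together with (2), this gives
$$\sup_{T\text{ of depth }D}\Gamma(T,q)\asymp\min\Big\{1,\frac{D^2}{q}\Big\},\qquad \max_{T\text{ with }n\text{ leaves}}\Gamma(T,q)\asymp\min\Big\{1,\frac{\log^2(n/q)}{q}\Big\}.$$
In the hard instances, every leaf target is a deterministic function of that leaf's own history. The entire loss at the leaves is therefore caused by coherence.

The square has a simple explanation. An aggregate must rely on a sample of the series below it, and coherence passes this dependence down to its leaves. Each level adds a constant to the $\ell_1$ norm of a typical leaf's coefficients. A $q$-sparse vector with $\ell_1$ norm $D$ has squared $\ell_2$ norm at least $D^2/q$.

It is essential that different nodes read different series.

**Proposition 4.** *Every hierarchy has an instance in which each leaf target is a nonconstant function of its own history and the following holds. If a coherent forecaster has $S_v=\{v\}\cup Z$ for a fixed set $Z$, then $\mathrm{Risk}_j(f)\ge\operatorname{Var}(y_j)$ for all but at most $2(|Z|+1)$ leaves $j$.*

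**Crossed Hierarchies.** Theorem 1 extends to a product of two trees with product weights, such as items by locations or items by time scales. By (7) below with $k=r=1$, tree $i$ has an unbiased layer $R_i$ whose row sparsity and relative second moment are $O(D_i)$. For independent draws, $R_1\otimes R_2$ is coherent and has mean $P_1\otimes P_2$, and both quantities are $O(D_1D_2)$. Averaging gives relative variance $\varepsilon$ with $O(D_1^2D_2^2/\varepsilon)$ reads.

## 6 Conclusion

Exact coherence, arbitrary per-series models and small batches are compatible. The worst-case number of reads is quadratic in the depth and does not depend on the fan-out.

Our results are theoretical, and the constant for irregular trees is large. The lower bounds assume that read sets are chosen before the data are seen, and we leave adaptive reads open. We also leave open the factor $\log^2(2\tau)$ in Theorem 3(a), and the effect of requiring nonnegative forecasts.

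## A Theory

### A.1 Zero-Sum Exchange with Unequal Weights

**Lemma 5.** *Let $p$ be a positive probability vector, and put $\|m\|^2=\sum_i m_i^2/p_i$. There is a random matrix $Q$, always with zero column sums and at most 13 nonzero entries per row, such that for every $m$,*
$$\mathbb EQm=m-\Big(\sum_jm_j\Big)p,\qquad \mathbb E\|Qm\|^2\le400\|m\|^2.$$

*Proof.* Sort the items by decreasing $p_i$ and cut them into consecutive blocks $B_0,\dots,B_L$ as follows. If $t_l$ is the mass outside the earlier blocks, then $B_l$ is the shortest next run with mass $\mu_l\ge t_l/3$. Thus $t_{l+1}\le2t_l/3$. If $|B_l|\ge2$, each of its items has mass below $t_l/3$, so $\mu_l<2t_l/3$. In that case $B_{l+1}$ exists and
$$\mu_{l+1}\ge t_{l+1}/3>t_l/9>\mu_l/6.\tag{6}$$

Put $\beta_i=m_i/p_i$. Let $\bar\beta_l$ and $\bar\beta$ be its $p$-weighted means over $B_l$ and over all items. For $i\in B_l$, the required mean is $p_i(\beta_i-\bar\beta_l)+p_i(\bar\beta_l-\bar\beta)$. We produce the two terms separately, using independent random choices.

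**Step I: Within blocks.** For each block with $|B_l|\ge2$, draw $J_l\in B_l$ with probability proportional to $p$, and put $\xi_i=\beta_i-\beta_{J_l}$ for $i\in B_l$. Divide a circle of length one into arcs $A_i$ of length $p_i/\mu_l$, for $i\in B_l$. Let $\xi$ be the function equal to $\xi_i$ on $A_i$. Divide the circle again into arcs $A'_j$ of length $p_j/\mu_{l+1}$, for $j\in B_{l+1}$, and rotate this second division uniformly at random.

Give $p_i\xi_i$ to each $i\in B_l$, and give $-\mu_l\int_{A'_j}\xi$ to each $j\in B_{l+1}$. These amounts sum to zero. The first has mean $p_i(\beta_i-\bar\beta_l)$. The second has mean $-|A'_j|\sum_ip_i\mathbb E\xi_i=0$. Singleton blocks need no such step, since there $\beta_i=\bar\beta_l$.

Over all blocks, the amounts of the first kind have expected squared norm at most $2\sum_ip_i\beta_i^2=2\|m\|^2$. For the second kind, Cauchy–Schwarz and (6) give
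$$\sum_{j\in B_{l+1}}\frac{\mu_l^2}{p_j}\Big(\int_{A'_j}\xi\Big)^2\le\frac{\mu_l^2}{\mu_{l+1}}\int\xi^2\le6\sum_{i\in B_l}p_i\xi_i^2 .$$
So the output of this step has root mean square norm at most $(1+\sqrt6)\sqrt2\,\|m\|$. By (6) and the sorting, $|A'_j|\le6|A_i|$ for all $i,j$. Hence each $A'_j$ overlaps at most seven arcs $A_i$ in positive length.

**Step II: Between blocks.** Let $l(i)$ be the block of $i$, and put $t_{L+1}=0$. Define
$$Z_l=\sum_{l'\ge l}\frac{\mu_{l'}}{\sqrt{t_{l'}}}\le\sum_{l'\ge l}2\big(\sqrt{t_{l'}}-\sqrt{t_{l'+1}}\big)=2\sqrt{t_l}.$$
Draw $J$ from $p$. For $1\le l\le L$, draw $I_l$ from $B_l\cup\dots\cup B_L$, choosing $i$ with probability $p_i/(Z_l\sqrt{t_{l(i)}})$. Set
$$\sigma_l=Z_l\sqrt{t_{l(I_l)}}\,(\beta_{I_l}-\beta_J),\qquad\sigma_0=\sigma_{L+1}=0.$$
Give $(p_i/\mu_l)(\sigma_l-\sigma_{l+1})$ to each $i\in B_l$. The total telescopes to zero. For every $l$, including $l=0$, we have $\mathbb E\sigma_l=\sum_{l'\ge l}\mu_{l'}(\bar\beta_{l'}-\bar\beta)$. So item $i$ receives $p_i(\bar\beta_l-\bar\beta)$ on average.

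The squared norm of this output is $\sum_l(\sigma_l-\sigma_{l+1})^2/\mu_l\le10\sum_{l=1}^L\sigma_l^2/t_l$. Its expectation is at most
$$20\sum_ip_i\,\mathbb E(\beta_i-\beta_J)^2\sum_{l\le l(i)}\sqrt{t_{l(i)}/t_l}\le\frac{40\|m\|^2}{1-\sqrt{2/3}}\le220\|m\|^2.$$

Let $Qm$ be the sum of the two outputs. The norm bound follows from $((1+\sqrt6)\sqrt2+\sqrt{220})^2<400$. An item of $B_l$ uses only itself, at most seven items of $B_{l-1}$, and $J_l,J_{l-1},I_l,I_{l+1},J$. This is at most 13 entries. ∎

### A.2 Proof of Theorem 1 - The Layer on an Arbitrary Tree

**Step I: An orthogonal decomposition.** Fix an integer $r\ge1$ and a splitting of $T$ into pieces of size at most $r$ in $\tau_r$ rounds. For a piece $K$, let $K^\circ$ be the set of its nodes that have their parent in $K$ or are the root of $T$. Let $\mathcal C(K)$ be the space of coherent vectors supported on $K^\circ$. Then $\mathcal C(T)=\mathcal C$.

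Suppose that $v$ is deleted from $K$. Its *ports* are its children in $K$, together with $v$ itself if $v\in K^\circ$.

- For a child $e$, let $K_e$ be the new piece containing $e$, and put $s_e=1$.
- For $e=v$, let $K_e$ be the new piece above $v$, possibly empty, and put $s_e=-1$.

Every new piece is some $K_e$, and the regions $K_e^\circ\cup\{e\}$ partition $K^\circ$. For vectors supported on $K^\circ$, the constraint at $v$ reads $\sum_es_ez_e=0$. Every other constraint involves at most one region.

Let $\mathcal A_e$ be the space of vectors supported on the region of $e$ that satisfy all constraints other than the one at $v$. Its subspace $\{z_e=0\}$ is $\mathcal C(K_e)$. If this is all of $\mathcal A_e$, discard the port. Otherwise let $\phi_e\in\mathcal A_e$ have minimal norm subject to $s_e\phi_e(e)=1$. Minimality makes $\phi_e$ orthogonal to $\mathcal C(K_e)$. We obtain the orthogonal sum
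$$\mathcal C(K)=\mathcal S_v\oplus\bigoplus_e\mathcal C(K_e),\qquad\mathcal S_v=\Big\{\sum_e a_e\phi_e:\ \sum_ea_e=0\Big\},$$
where $\mathcal S_v$ uses only the retained ports. By iteration,
$$P=\sum_{v\text{ deleted}}P_v+\sum_{K\text{ final}}P_K,$$
where $P_v$ projects onto $\mathcal S_v$ and $P_K$ onto $\mathcal C(K)$.

**Step II: Sampling one summand.** Put $W_e=\|\phi_e\|_w^2$ and $m_e=\langle g,\phi_e\rangle_w/W_e$. Let $p$ be the probability vector with $p_e\propto1/W_e$. The $\phi_e$ have disjoint supports, so the coefficients of $P_vg$ minimize $\sum_eW_e(a_e-m_e)^2$ subject to $\sum_ea_e=0$. The solution is $a=m-(\sum_em_e)p$.

Form one-sample estimates $\widehat m_e$ as in (4), which holds for any nonzero vector $\phi_e$. Draw $Q$ independently from Lemma 5, and set
$$R_vg=\sum_e(Q\widehat m)_e\phi_e .$$
If no port is retained, set $R_v=0$. The matrix $R_v$ has range in $\mathcal S_v$ and mean $P_v$. Its rows vanish outside $K$ and have at most 13 nonzero entries. The norm in Lemma 5 satisfies $\|a\|^2\propto\sum_eW_ea_e^2$, so
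$$\mathbb E\|R_vg\|_w^2\le400\sum_eW_e\,\mathbb E\widehat m_e^2\le400\sum_{u\in K}w_ug_u^2 .$$

**Step III: Summing.** Replace each $P_v$ by an average of $k$ copies of $R_v$, with all draws independent, and keep each $P_K$. The resulting matrix $R$ has range in $\mathcal C$ and mean $P$. A node belongs to at most one piece per round, and variances add. Therefore
$$\text{each row has at most }r+13k\tau_r\text{ nonzero entries},\qquad\mathbb E\|Rg-Pg\|_w^2\le\frac{400\tau_r}{k}\|g\|_w^2.\tag{7}$$
Take $r=\lfloor q/2\rfloor$, so that $\tau_r\le2\tau$ by (2). Take $k=\lfloor q/(52\tau)\rfloor\ge q/(104\tau)$. This gives the theorem. ∎

### A.3 Proof of Theorem 2 - All Nodes at Once

A *pattern* $s$ allows at most $q$ positions in each row. The matrices with pattern $s$ and columns in $\mathcal C$ form a linear space. Let $A_s\subseteq\mathbb R_+^N$ be the set of vectors that dominate, coordinatewise, the risk vector of (3) for some such matrix. This set is convex. It is also closed, because the forecasts range over a finite-dimensional affine subspace of $L^2$, in which bounded risks imply bounded norm.

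Let $A$ be the convex hull of the finitely many sets $A_s$. It is upward closed, and we claim that it is closed. Given a convergent sequence of combinations $\sum_s\alpha_sa_s$ with $a_s\in A_s$, pass to a subsequence on which all $\alpha_s$ converge. Whenever $\lim\alpha_s>0$, the points $a_s$ are bounded and may be assumed to converge. The other terms are nonnegative. So the limit dominates a point of $A$, and hence lies in $A$.

Let $b$ be the vector of right-hand sides in the theorem, and suppose that $b\notin A$. Separation gives $w$ with $\inf_{a\in A}\langle w,a\rangle>\langle w,b\rangle$. Upward closure forces $w\ge0$. Since $A\subseteq\mathbb R^N_+$, the strict inequality survives a small increase of all coordinates of $w$, so we may take $w>0$. By (5), some draw from Theorem 1 has weighted risk at most $\langle w,b\rangle$, a contradiction. Hence $b\in A$, which gives the required mixture. ∎

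### A.4 Reduction from Nonlinear Forecasters to Matrices

For a set $S$ of nodes, group the leaves that have an ancestor in $S$ according to their lowest such ancestor. A node counts as its own ancestor. We call these groups the *cells* of $S$, and there are at most $|S|$ of them. Each $\mathcal L(u)$ with $u\in S$ is a union of cells. Conversely, the indicator of each cell is a linear combination of the indicators of these sets.

**Lemma 6.** *Let $\rho$ be a positive probability vector on the leaves, and let $\Lambda$ be an $n\times n$ positive semidefinite matrix with unit diagonal. For every $\varepsilon>\Gamma(T,q)$ there is an $n\times n$ matrix $M$ such that, with $\eta=2e\varepsilon$:*

1. *for each node $v$, the row vector $\sum_{i\in\mathcal L(v)}\rho_iM_{i\cdot}$ has at most $q$ nonzero entries;*
2. *$\sum_{i,j}\rho_i(M-I)_{ij}^2\le\eta$;*
3. *$\sum_{i,j}\rho_iM_{ij}\Lambda_{ij}\ge1-\sqrt\eta$.*

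*Proof.* **Step I: The instance.** Let $\kappa$ be the probability density proportional to $(\sin(x/4)/x)^4$. Its characteristic function $\widehat\kappa$ vanishes outside $(-1,1)$. Number the leaves $1,\dots,n$ and draw a hidden vector $\theta\sim\mathcal N(0,\Lambda)$. Given $\theta$, draw independent scalar histories $x_j$ with densities
$$\kappa(x)\big(1+\cos(3jx-\theta_j)\big).$$
Put $Y_j=\sin(3jx_j)$ and $y_j=\rho_jY_j$. Aggregates are obtained by summation, and there are no covariates. Since $\kappa$ integrates every sinusoid of frequency at least one to zero,
$$\mathbb E[Y_j\mid\theta]=\tfrac12\sin\theta_j,\qquad\mathbb EY_j=0,\qquad\mathbb EY_j^2=\tfrac12.$$

At a leaf, $g_j^*=y_j$. Take a coherent $q$-local forecaster satisfying (1), and put $F_i=f_i/\rho_i-Y_i$. Fix a seed for which
$$\sum_i\rho_i\,\mathbb EF_i^2\le\varepsilon/2.\tag{8}$$

**Step II: Sums hide $\theta$.** Given $\theta$, the characteristic function of $x_j$ is
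$$\widehat\kappa(u)+\tfrac12e^{-\mathrm i\theta_j}\widehat\kappa(u+3j)+\tfrac12e^{\mathrm i\theta_j}\widehat\kappa(u-3j).$$
The side bands of different leaves are disjoint from each other and from the central band. So a sum over $k\ge2$ leaves has characteristic function $\widehat\kappa^k$, whatever the value of $\theta$.

The forecast $f_v$ is a function of the sums over the cells of $S_v$, and these sums are independent given $\theta$. Hence $\mathbb E[f_v\mid\theta]$ depends only on those $\theta_j$ for which $\{j\}$ is a cell. There are at most $q$ of them.

**Step III: Scores.** Define
$$\zeta_j=\frac{\sin(3jx_j-\theta_j)}{1+\cos(3jx_j-\theta_j)}.$$
Given $\theta$, these variables are independent, with mean zero and second moment $\int\kappa(x)(1-\cos(3jx-\theta_j))\,dx=1$. They are therefore orthonormal. For a square-integrable function $F$ of the histories, put $a_j(F)=\mathbb E[F\zeta_j]$.

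The marginal density of the histories is $\prod_j\kappa(x_j)$ times $\mathbb E_\theta\prod_j(1+\cos(3jx_j-\theta_j))$. The second factor is continuous, periodic in each coordinate and everywhere positive, so it is bounded away from zero. Thus $F$ is integrable against $\prod_j\kappa(x_j)$. It follows that $\mathbb E[F\mid\theta]$ is a trigonometric polynomial, with $j$th partial derivative $\mathbb E[F\zeta_j\mid\theta]$. Consequently,
$$a_j(F)=\mathbb E\,\partial_j\mathbb E[F\mid\theta].\tag{9}$$
Bessel's inequality and Gaussian integration by parts now give
$$\sum_ja_j(F)^2\le\mathbb EF^2,\qquad\Big|\sum_j\Lambda_{ij}a_j(F)\Big|=|\mathbb E[F\theta_i]|\le(\mathbb EF^2)^{1/2}.\tag{10}$$

By (9), $a_j(Y_i)=\gamma\,\mathbf 1_{i=j}$ with $\gamma=e^{-1/2}/2$. Define $M_{ij}=a_j(f_i)/(\gamma\rho_i)$. By coherence, the vector in claim 1 is $a(f_v)/\gamma$. It has at most $q$ nonzero entries by Step II and (9). Finally, $a(F_i)=\gamma(M-I)_{i\cdot}$ and $\varepsilon/2=\gamma^2\eta$. So (8), (10) and Cauchy–Schwarz give claims 2 and 3. ∎

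**Proof of Proposition 4.** Let the $x_j$ be independent with density $\kappa$, and let $y_j=\sin(3jx_j)$. All but at most $2(|Z|+1)$ leaves lie in a cell of $Z\cup\{\text{root}\}$ with at least three leaves. Let $j$ be such a leaf, and let $v$ be the root or a leaf other than $j$. Then $\{j\}$ is not a cell of $Z\cup\{v\}$.

By the computation in Step II, multiplying the density of $x_j$ by $1+y_j$ does not change the law of the cell sums. Hence $\mathbb E[f_vy_j]=0$ for each seed. Since $f_j=f_{\rm root}-\sum_{i\ne j}f_i$, also $\mathbb E[f_jy_j]=0$. Therefore $\mathrm{Risk}_j(f)\ge\mathbb Ey_j^2=\operatorname{Var}(y_j)$. ∎

### A.5 Accumulation across Levels

**Lemma 7.** *Let $U_0,\dots,U_d$ be sets of nodes whose cells form successively finer partitions of all the leaves. Suppose that a positive probability vector $\rho$ on the leaves satisfies, for $1\le t\le d$,*
$$|U_{t-1}|\max_{A\text{ cell of }U_t}\rho(A)\le\frac1{d^2},\qquad q\,|U_{t-1}|\max_j\rho_j\le\frac12 .$$
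*Then $\Gamma(T,q)\ge d^2/(110(q+d^2))$.*

*Proof.* Let $A_t(j)$ be the cell of $U_t$ that contains $j$. Apply Lemma 6 with
$$\Lambda_{ij}=\frac1d\sum_{t=1}^d\mathbf 1\{i\in A_t(j)\},$$
which is positive semidefinite with unit diagonal. For $0\le t\le d$, define
$$\nu_t(j)=\sum_{i\in A_t(j)}\rho_iM_{ij}.$$
By claim 3,
$$\sum_{t=1}^d\sum_j\nu_t(j)\ge d(1-\sqrt\eta).\tag{11}$$

For fixed $j$, the sets $A_{t-1}(j)\setminus A_t(j)$ are disjoint and exclude $j$. Each row of $M$ has at most $q$ nonzero entries. By Cauchy–Schwarz and claim 2,
$$\sum_{t=1}^d\|\nu_t-\nu_{t-1}\|_1\le\sum_i\rho_i\sum_{j\ne i}|M_{ij}|\le\sqrt{q\eta}.\tag{12}$$

Let $J$ be the support of $\nu_{t-1}$. Each cell indicator of $U_{t-1}$ is a combination of the indicators of $\mathcal L(u)$ for $u\in U_{t-1}$. So claim 1 gives $|J|\le q|U_{t-1}|$. Also,
$$\nu_t(j)\le\rho_j+\rho(A_t(j))^{1/2}\Big(\sum_i\rho_i(M-I)_{ij}^2\Big)^{1/2}.$$
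Summing over $J$ and using both hypotheses, we get $\sum_{j\in J}\nu_t(j)\le\frac12+\sqrt{q\eta}/d$. Outside $J$ we have $\nu_t=\nu_t-\nu_{t-1}$. Therefore
$$\sum_j\nu_t(j)\le\frac12+\frac{\sqrt{q\eta}}d+\|\nu_t-\nu_{t-1}\|_1 .$$

Sum over $t$ and use (11) and (12). This gives $d(1-\sqrt\eta)\le d/2+2\sqrt{q\eta}$, so
$$\eta\ge\frac{d^2}{4(d+2\sqrt q)^2}\ge\frac{d^2}{20(q+d^2)}.$$
The lemma follows from $\eta=2e\varepsilon$ and $40e<110$. ∎

Taking $d=1$, $U_0=\{\text{root}\}$, $U_1$ the set of leaves and $\rho$ uniform shows that every tree satisfies
$$\Gamma(T,q)\ge\frac1{110(q+1)}\qquad\text{for }q\le n/2.\tag{13}$$

### A.6 Proof of Theorem 3 - Optimal Rates

**Upper bound in (a).** If $q\ge52\tau$, apply Theorem 2 with $g=g^*$ and $h=\mathbb Ey$. Otherwise $C_0\tau^2/q>1\ge\Gamma$.

**Part (b).** Apply Lemma 7 with $d=D$, uniform $\rho$, and $U_t$ the set of nodes at depth $t$.

**Lower bound in (a).**

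**Step I: A skeleton.** Scan the internal nodes from the bottom up. Mark $v$ if any of the following holds:

- (i) at least $q/2$ of its leaves lie below no previously marked node;
- (ii) two of its children have marked nodes in their subtrees;
- (iii) it is the root.

Joining each marked node to its lowest marked proper ancestor gives a tree $T'$.

Suppose that all marked nodes are deleted from $T$. A remaining piece is either a single leaf, or has $\ell<q/2$ leaves and at most one marked node directly below it. In the second case it has at most $\ell$ internal nodes. So every piece has at most $q$ nodes.

By (ii), the marked set is closed under lowest common ancestors. Hence, after deleting some marked nodes, two remaining marked nodes are connected in $T$ exactly when they are connected in $T'$. Any deletion strategy for $T'$ can therefore be played in $T$, and the treedepth of $T'$ is at least $\tau$.

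By Appendix A.7, $T'$ has a subtree $S$ of maximum degree at most three with $|S|\ge2^{0.43\tau-1}$. Extend $S$ by the path in $T'$ up to the root. Each node still has at most three children in $S$.

**Step II: Weights.** At least $(|S|-1)/2$ non-root nodes of $S$ have at most one child in $S$. The cell of $S$ belonging to such a node has at least $q/2$ leaves. For a node marked by (i), this is immediate. For a node marked by (ii), some child subtree contains a marked node but no node of $S$. A lowest marked node in that subtree was marked by (i), which supplies the leaves.

Hence
$$V:=\sum_{A\text{ cell of }S}\min\{1,2|A|/q\}\ge(|S|-1)/2.$$
If $V<8$, then $\tau$ is bounded by an absolute constant and (13) suffices. Otherwise, give each leaf $j$ of a cell $A$ the mass $\rho_j=1/(V\max\{q/2,|A|\})$. This is a probability vector. Each cell has mass at most $1/V$, and each leaf has mass at most $2/(qV)$.

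**Step III: Nested partitions.** Let $d$ be the largest integer with $(8d^2)^d\le V$, and put $\Delta=8d^2$. Since $\log V=\Omega(\tau)$, we have $d=\Omega(\tau/\log(2\tau))$.

For a threshold $\delta\ge1/V$, scan $S$ from the bottom up. Select a node when the mass below it, excluding mass below previously selected nodes, is at least $\delta$. At most $1/\delta$ nodes are selected. The mass counted at a node comes from its own cell and at most three unselected children, so it is at most $4\delta$.

Let $U_t$ consist of the root and all nodes selected in the separate scans with thresholds $\Delta^{-1},\dots,\Delta^{-t}$. Then $|U_t|\le2\Delta^t$, and the cells of $U_t$ have mass at most $4\Delta^{-t}$. The two quantities in Lemma 7 are at most
$$8/\Delta=1/d^2\qquad\text{and}\qquad4\Delta^{d-1}/V\le4/\Delta\le1/2.$$
Lemma 7 now gives the lower bound in (a).

**Part (c).** By (13) we may assume $n\ge8q$. Put $d=1+\lfloor\log_2(n/(8q))\rfloor$, and let $\ell_t=8q\cdot2^t\le n$ for $0\le t<d$. Apply Lemma 6 with uniform $\rho$ and
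$$\Lambda_{ij}=\frac1d\sum_{t<d}\Big(1-\frac{|i-j|}{\ell_t}\Big)_+=\sum_{s\ge|i-j|}\alpha_s,\qquad\alpha_s=\frac1d\sum_{t:\ \ell_t>s}\frac1{\ell_t}.$$
This matrix is positive semidefinite, because $(\ell-|i-j|)_+$ is the inner product of the indicators of two windows of length $\ell$. Also $\alpha_s\le2/(d\max\{8q,s+1\})$, and $\alpha_s=0$ for $s\ge n$.

Put $b_j(s)=\sum_{i:|i-j|\le s}M_{ij}$ and $e_j=\sum_i(M-I)_{ij}^2$. Claims 2 and 3 and Cauchy–Schwarz give
$$\sum_je_j\le n\eta,\qquad 1-\sqrt\eta\le\frac1n\sum_j\sum_{s<n}\alpha_sb_j(s),\qquad|b_j(s)|\le1+\sqrt{2(s+1)e_j}.$$

Let $n_j$ be the number of $s\in\{0,\dots,n-1\}$ with $b_j(s)\ne0$. We claim that $\sum_jn_j\le2qn$. Write $c_j(i)=\sum_{i'\le i}M_{i'j}$, so that
$$b_j(s)=c_j(\min\{j+s,n\})-c_j(\max\{j-s-1,0\}).$$
Every prefix is a node, so for each $i$ at most $q$ columns have $c_j(i)\ne0$. The columns with $c_j(n)\ne0$ contribute at most $qn$ to $\sum_jn_j$. In any other column, each nonzero value $c_j(i)$ affects at most one $s$. These columns therefore also contribute at most $qn$, which proves the claim.

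A sum of $(s+1)^{-1/2}$ over $n_j$ distinct values of $s$ is at most $2\sqrt{n_j}$. Hence
$$1-\sqrt\eta\le\frac2{dn}\sum_j\Big(\frac{n_j}{8q}+2\sqrt{2e_jn_j}\Big)\le\frac12+\frac{8\sqrt{q\eta}}d .$$
It follows that $\eta\ge d^2/(260(q+d^2))$. Since $d=\Theta(\log(n/q))$, this proves (c). ∎

### A.7 Review of Treedepth

The *treedepth* of a tree is the least number of rounds needed to delete all its nodes, when one node is deleted from each component in each round. Centroid deletion shows that a tree with $s$ nodes has treedepth at most $1+\log_2s$.

**Lemma 8** (Czerwiński et al., 2019, Lemma 1.6 of the arXiv version). *A tree of treedepth $d$ has a subtree of maximum degree at most three whose treedepth is at least $d\log_3\frac{1+\sqrt5}2$.*

Since $\log_3\frac{1+\sqrt5}{2}>0.43$, this subtree has at least $2^{0.43d-1}$ nodes.
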